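# Almost Dimension-Free Stability of Composite Initialization for Oversampled Diffraction Patterns with Gaussian Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The null vector method and its composite refinement estimate a signal by one eigenvector, built mainly from the darkest measurements. Their published error bounds assume independent Gaussian measuring vectors. We prove a bound for a fixed number $L\ge2$ of oversampled two-dimensional diffraction patterns with independent complex Gaussian masks. We assume that the magnitudes of the $n$ pixels are bounded above and below and that their energy has a limiting profile. Each pattern then has about $\rho n$ zeros, where $\rho$ is explicit and equals $\pi/6$ for a phase object. If $L\rho>1$, then with probability tending to one the linear equations at a separated subset of these zeros have condition number at most $\exp(C(\log\log n)^2)$, modulo the image and in the norm weighted by the illumination. If $L\rho<1$, their kernel has dimension proportional to $n$. Since $\pi/3>1$, two patterns suffice for a phase object. The composite initializer alone then attains vanishing error with $n^{1+o(1)}$ samples and operations, under arbitrary noise of size $\exp(-C'(\log\log n)^2)$.

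**Keywords:** phase retrieval; null vector method; coded diffraction; least singular value

## 1. Introduction

Phase retrieval asks for a vector $x\in\mathbb C^n$, up to a global phase, given

$$b_i=|\langle a_i,x\rangle|+\epsilon_i,\qquad i=1,\dots,m.$$

A small $b_i$ is almost a linear equation for $x$. The null vector method [1,2] solves these equations in the least-squares sense. The composite method of Luo, Lin and Wang [3] adds a term that rewards correlation with the brightest measurements.

The analyses in [1–3] take the $a_i$ to be independent Gaussian vectors. In diffraction they are masked Fourier vectors, and each mask costs an exposure. The practical question is whether such an initializer is accurate and stable with very few masks.

### 1.1. Prior Art

For Gaussian vectors, the asymptotic accuracy of spectral initializers and the best weights are known [4–6]. For coded diffraction without oversampling, PhaseLift succeeds with $O(\log n)$ masks [7], and a stability theory is given in [8].

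With oversampling, two random masks give uniqueness [9]. Chen, Fannjiang and Liu [1] introduced the null initialization for this setting, with phase masks. They found it effective numerically and left its justification for diffraction data open.

Zeros of the Fourier transform have long been used in reconstruction, both complex zeros [10] and real ones [11,12]. Their density in a Gaussian wave is classical [13]. Counting zeros does not give stability, however. The resulting matrix depends on the masks through the sampling points as well as the entries, and a full-rank Vandermonde matrix can be exponentially ill-conditioned.

### 1.2. This Work

We treat Gaussian masks and images with bounded dynamic range and a limiting energy profile. Suppose that $L\ge2$ patterns have more zeros than the image has pixels, by any fixed factor. We prove that the equations at these zeros are then conditioned to within $\exp(C(\log\log n)^2)=n^{o(1)}$ (Theorem 1). This gives the error bound for the composite initializer (Theorem 2). Both results are asymptotic, and $C$ is not explicit.

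The main device is a small perturbation of the masks that preserves their law. Its antilinear part moves each zero along the complex zero curve of the pattern. A rank deficiency that survives this motion forces vanishing to high order along the curve. This is a quantitative version of the general position argument for algebraic curves [14]. The separate treatment of sparse vectors follows the scheme of Rudelson and Vershynin [15], and it uses Maurey's sampling argument as in [16].

### 1.3. Article Organization and Notations

Section 2 gives the model and the algorithm. Section 3 contains the analysis and ends with the main theorems. Two lemmas are proved in the appendices.

Products of vectors are entrywise. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm, and $(\cdot)^{\mathrm H}$ is the conjugate transpose. Constants $c,C$ do not depend on the image size $N$. We write $a\lesssim b$ for $a\le(\log N)^{O(1)}b$, and "w.h.p." for "with probability tending to one as $N\to\infty$".

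## 2. The Formulation of the Composite Method for Diffraction Data

Pixels are indexed by $k\in\{0,\dots,N-1\}^2$, and $n=N^2$. The detector is the torus $\mathbb T=(\mathbb R/N\mathbb Z)^2$. Define the row vector and the transform

$$e(p)=n^{-1/2}\big(e^{-2\pi i k\cdot p/N}\big)_k,\qquad \hat g(p)=e(p)g .$$

The masks $\mu_1,\dots,\mu_L$ have independent standard complex Gaussian entries. The $l$th pattern is $|f_l|$, where $f_l=\widehat{\mu_lx}$.

**Assumption 1.** The deterministic images $x=x^{(N)}$ satisfy $\|x\|^2=n$ and $\kappa^{-1}\le|x_k|\le\kappa$ for a fixed $\kappa$. The measures $n^{-1}\sum_k|x_k|^2\delta_{k/N}$ converge weakly to a density $w$ on $[0,1]^2$.

With $\Sigma_w$ the covariance matrix of $w$, put

$$\rho=2\pi\sqrt{\det\Sigma_w}.\tag{1}$$

A phase object has $|x_k|=1$ and arbitrary phases, so $\rho=\pi/6$.

For an integer $r\ge1$, we sample each pattern on the grid of mesh $1/r$. This gives $m=Lr^2n$ numbers $b_i=|f_l(p)|+\epsilon_i$, where $i=(l,p)$. As in [1], we normalize the illumination:

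$$W=\operatorname{diag}\Big(\sum_l|\mu_{l,k}|^2\Big)^{1/2},\qquad a_i^{\mathrm H}=e(p)\operatorname{diag}(\mu_l)W^{-1},\qquad z_0=\frac{Wx}{\|Wx\|}.$$

Then $\sum_ia_ia_i^{\mathrm H}=r^2I$. Error is measured by $\operatorname{dist}(z,z_0)=\min_\phi\|e^{i\phi}z-z_0\|$.

**Algorithm 1** (the composite eigenproblem of [3]).

**Input:** the data, $T_1=\lceil n\log^3N\rceil$, and an integer $T_2\in[m/\log N,\,m/2]$.

1. Average $a_ia_i^{\mathrm H}$ and $b_i^2$ over the $T_1$ smallest $b_i$, obtaining $M_1$ and $H_1$.
2. Average them over the $T_2$ largest $b_i$, obtaining $M_2$ and $H_2$.
3. Set $M=M_1-\alpha M_2$ with $\alpha=H_1/H_2$.

**Output:** a unit eigenvector $\tilde z$ for the least eigenvalue of $M$.

Taking $\alpha=0$ gives the null vector method.

## 3. Theoretical Analysis

Assumption 1 holds throughout. Until Section 3.4 we also assume $L\ge2$ and $L\rho>1$.

Call a zero of $f_l$ *isolated* if no other zero lies within distance $d_0$, a small constant fixed below. For $g=(g_1,\dots,g_L)\in(\mathbb C^n)^L$, define

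$$Rg=\big(\hat g_l(p)\big)_{l,\ p\text{ an isolated zero of }f_l},\qquad \mathsf Cg=(\mu_lg_1-\mu_1g_l)_{l\ge2}.$$

Almost surely, $\mathsf Cg=0$ exactly when $g=(\mu_lh)_l$ for some $h$. We must bound $R$ from below on these vectors, modulo $h=x$.

Section 3.1 describes how zeros move. Section 3.2 shows that few singular values are small. Section 3.3 deals with those few, and Section 3.4 concludes.

### 3.1. Regular Zeros and Their Perturbation

The sub-mean inequality and Parseval's identity give, for each fixed $a$,

$$\int_{\mathbb T}\ \sup_{q\in\mathbb C^2,\ |q-p|\le a}|\hat g(q)|^2\,dp\le C_a\|g\|^2.\tag{2}$$

Hence a matrix with rows $\partial^\beta e(p)$, for a fixed multi-index $\beta$ and $p$ in a uniformly separated set, has bounded norm. In particular $\|R\|\le C$. We write $V_{\mathcal J}$ for the matrix with rows $e(p)$, $p\in\mathcal J$. W.h.p. all mask entries are $O(\sqrt{\log N})$, as are the fields and their derivatives of fixed order on a fixed complex neighborhood of $\mathbb T$.

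Let $f$ be one of the fields and $f'$ its real Jacobian. A zero $p$ is *$d$-regular* if the least singular value of $f'(p)$ exceeds $d$ and $|f|<1/d$ on the closed complex unit ball about $p$. A *class* is the set of $d$-regular zeros at which $\arg\partial_2f$ lies in a given finite union of open arcs. At a regular zero, define the rows

$$\lambda_j(p)=\Big(\partial_1-\frac{\partial_1f}{\partial_2f}\,\partial_2\Big)^je(p),\qquad j\ge0.$$

They differentiate along the complex curve $f=0$.

Let $\xi$ be an independent copy of the masks, and put $\mu^\delta=\sqrt{1-\delta^2}\,\mu+\delta\xi$. This has the same law as $\mu$. For the pattern under consideration, put $\varphi=\widehat{\xi_lx}$, and let $\varphi^*(p)$ be one plus the supremum of $|\varphi|$ on the complex ball of radius 2 about $p$.

If $\delta\varphi^*(p)\le c(d)$, the implicit function theorem continues $p$ to a zero $p^\delta$ of the new field, and

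$$\lambda_j^\delta(p^\delta)=\lambda_j(p)+\delta\dot\lambda_j(p)+O\big(\delta^2\varphi^*(p)^2\big).\tag{3}$$

The remainder is an average of derivatives of $e$ near $p$, with coefficients of the stated size. By (2), a matrix of such remainders has norm $O(\delta^2\max\varphi^{*2})$.

Differentiating the equation of the zero and its conjugate gives

$$\dot p=\varphi(p)v+\overline{\varphi(p)}\,\bar v,\qquad \nabla f\cdot v=-1,\quad \nabla f\cdot\bar v=0 .$$

So $\bar v$ is tangent to the complex curve. The row $\lambda_j$ depends holomorphically on $(p,f)$. Therefore the part of $\dot\lambda_j$ that is antilinear in $\xi$ is

$$\dot\lambda_j^{-}(p)=\alpha_p\,\overline{\varphi(p)}\,\lambda_{j+1}(p),\qquad \alpha_p=\bar v_1,\quad c\le|\alpha_p|\le C.\tag{4}$$

The derivative of $\mathsf C$ has no antilinear part.

A *selection* is a measurable rule $\mathcal J(\mu)$ that chooses some of the $d$-regular zeros. It is *stable* if $\mathcal J(\mu^\delta)$ and the continuation of $\mathcal J(\mu)$ differ, in expectation, in a fraction of $n$ that vanishes as $N\to\infty$ and then $\delta\to0$. Points that cannot be continued count as differences.

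**Lemma 1.** *Each pattern has $(\rho+o(1))n$ zeros w.h.p. For all but countably many $d$, the following hold.*

1. *Each class $\mathcal Z$ has a density: $|\mathcal Z|/n\to\theta_{\mathcal Z}$ in probability. The density is proportional to the length of the arcs, and for the full circle it tends to $\rho$ as $d\to0$.*
2. *Each class is stable, also when $\delta\to0$ and $N\to\infty$ jointly.*
3. *If $\theta_{\mathcal Z}>0$ and $\eta>0$, there are $K$ and $s>0$ with the following property. W.h.p., for every $\mathcal J\subset\mathcal Z$, the matrix with rows $\lambda_j(p)$, $p\in\mathcal J$, $j\le K$, has at least $|\mathcal J|/\theta_{\mathcal Z}-\eta n$ singular values above $s$.*

The proof is in Appendix A.

Fix a class $\mathcal A_l$ of density $\theta$ in each pattern. In the first pattern, also fix a class $\mathcal I$ disjoint from $\mathcal A_1$. By Lemma 1, we can arrange that

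$$1/L<\theta<\theta+\theta_{\mathcal I}<1.$$

Choose $d_0$ so small that these zeros, their continuations, and the zeros constructed in Appendix B are all isolated.

### 3.2. The Bulk of the Spectrum

Let $Y$ act on $g\in(\mathbb C^n)^L$ by $Yg=(V_{\mathcal A_1}g_1,\dots,V_{\mathcal A_L}g_L,\mathsf Cg)$.

**Proposition 1.** *For each $\nu>0$ there is $s>0$ such that, for large $N$, the following hold with probability at least $1-\nu$.*

*(a) For a fixed class $\mathcal Z$ of density in $(0,1)$, the matrix $V_{\mathcal Z}$ has at least $|\mathcal Z|-\nu n$ singular values above $s$.*

*(b) The matrix $Y$ has at least $(L-\nu)n$ singular values above $s$.*

We first introduce a normalized rank. For a sequence of random matrices with $O(n)$ rows and columns, put

$$\langle X\rangle^2=\lim_N\frac{\mathbb E\|X\|_F^2}{n},\qquad \operatorname{rk}X=\lim_{s\downarrow0}\lim_N\frac{\mathbb E\,\#\{i:\sigma_i(X)>s\}}{n}.$$

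We may pass to subsequences, so we assume that the countably many limits used below exist.

If $\langle X\rangle<\infty$, a change of arbitrarily small normalized rank makes $\|X\|$ bounded. Consequently, the rank of a block triangular matrix of this kind is at least the sum of the ranks of its diagonal blocks. Adding a matrix $E$ with $\langle E\rangle=0$ does not change the rank.

Choose $s_N\to0$ so slowly that $n^{-1}\mathbb E\#\{\sigma_i>s_N\}\to\operatorname{rk}X$. The right and left *null projections* $P$ and $\Pi$ are the spectral projections of $X^{\mathrm H}X$ and $XX^{\mathrm H}$ onto $[0,s_N^2]$. Let $P_s$ be the projection defined with a fixed threshold $s$. Then $\langle P_s-P\rangle\to0$ as $s\to0$, and $\langle(I-P_s)P'\rangle\le\langle XP'\rangle/s$ for any projection $P'$. Hence

$$\langle XP'\rangle\to0\quad\Longrightarrow\quad\langle(I-P)P'\rangle\to0.\tag{5}$$

If the limiting normalized traces also agree, then $\langle P-P'\rangle\to0$. The same holds on the left.

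For a selection $\mathcal J$, let $Y^{(k)}_{\mathcal J}$ have the rows $\lambda_j(p)$, $p\in\mathcal J$, $j\le k$. In case (a) these act on one vector. In case (b) each acts on the $g_l$ of its own pattern, and we append the rows of $\mathsf C$.

**Lemma 2.** *Let $\mathcal J$ be stable, and let $P,\Pi$ be the null projections of $X=Y^{(k)}_{\mathcal J}$. Then*

$$\langle\Pi\dot X^-P\rangle=0.\tag{6}$$

*If $k=0$ and $t_N\to0$ slowly enough, the selection $\{p\in\mathcal J:\Pi_{pp}>t_N\}$ is stable.*

**Proof.** Match the rows of $X$ and $X^\delta=X(\mu^\delta)$ by continuation, and pad both with zero rows. Let $T$ project onto the matched rows. By stability and (3),

$$\langle X^\delta-X\rangle\to0,\qquad \langle T(X^\delta-X-\delta\dot X)\rangle=O(\delta^2).$$

The two unpadded matrices have the same law. So (5) gives $\langle P^\delta-P\rangle\to0$ and $\langle\Pi^\delta-\Pi\rangle\to0$.

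Let $\Pi_T$ project onto the intersection of the ranges of $\Pi$ and $T$. Few rows are unmatched, so $\langle\Pi_T-\Pi\rangle\to0$. Since $\langle\Pi_TX\rangle=\langle X^\delta P^\delta\rangle=0$, we get $\langle\Pi_T\dot XP^\delta\rangle=O(\delta)$.

The matrix $\dot X$ is a finite sum of bounded matrices multiplied by diagonal matrices with bounded moments. Thus $n^{-1}\mathbb E\operatorname{tr}(\dot X^{\mathrm H}\dot X)^2$ is bounded, and Hölder's inequality lets us send $\delta\to0$. This gives $\langle\Pi\dot XP\rangle=0$. Replacing $\xi$ by $i\xi$ separates the antilinear part and proves (6).

For the last claim, choose $t_N$ so that the expected fraction of points with $t_N<\Pi_{pp}\le t$ vanishes as $N\to\infty$ and then $t\to0$. For fixed $t$, all but a vanishing fraction of the points with $\Pi_{pp}>t$ have $\Pi^\delta_{pp}>t/2$ as $\delta\to0$. The same holds with $\Pi$ and $\Pi^\delta$ exchanged. ∎

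**Proof of Proposition 1.** Let $X$ be $V_{\mathcal Z}$ or $Y$, and let $\chi=\lim n^{-1}\mathbb E\operatorname{tr}\Pi$ be its left nullity. By Markov's inequality, it suffices to show that $\chi=0$ in case (a) and $\chi\le L\theta-1$ in case (b). We give the two arguments together; the one for (b) uses the conclusion of (a).

*Step 1: restriction to the rows involved in relations.* Let $\mathcal J=\{p:\Pi_{pp}>t_N\}$, which is stable by Lemma 2. The diagonal entries of $\Pi$ at the other zeros sum to $o(n)$. By (5), deleting those rows changes neither $\chi$ nor, up to $\langle\cdot\rangle=0$, the projection $\Pi$.

From now on $\Pi$ and $P$ belong to $Y^{(0)}_{\mathcal J}$. By construction,

$$\lim_{t\downarrow0}\lim_N n^{-1}\mathbb E\,\#\{p\in\mathcal J:\Pi_{pp}\le t\}=0.\tag{7}$$

*Step 2: first derivatives vanish on the kernel.* Put $u_p=\alpha_p\lambda_1(p)P$. The matrix $U$ with these rows has bounded norm. For a matrix $G$ indexed by $\mathcal J$, define

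$$B(G)=\sum_{p,q\in\mathcal J}\Pi_{pq}G_{pq}\,u_qu_p^{\mathrm H}.$$

Since $B(vv^{\mathrm H})=\|\Pi\operatorname{diag}(\bar v)U\|_F^2$, we have $0\le B(G)\le C\operatorname{tr}G$ for $G\succeq0$.

Let $G$ be the covariance of $(\varphi(p))_{p\in\mathcal J}$ given $\mu$. Equations (4) and (6) say that $\mathbb EB(G)=o(n)$. Moreover $G\succeq\kappa^{-2}V_{\mathcal J}V_{\mathcal J}^{\mathrm H}$, where $V_{\mathcal J}$ is block diagonal in case (b).

Let $\Pi^0$ be the left null projection of $V_{\mathcal J}$. Then $G\succeq\kappa^{-2}s^2(I-\Pi^0_s)$ for each fixed $s$. Letting $s\to0$ gives

$$\mathbb E\,B(I-\Pi^0)=o(n).\tag{8}$$

We claim that

$$\mathbb E\sum_{p\in\mathcal J}\Pi_{pp}\|u_p\|^2=o(n).\tag{9}$$

In case (b), part (a) gives $\mathbb E\operatorname{tr}\Pi^0=o(n)$, so (8) is already (9).

In case (a), $\Pi^0=\Pi$. Centering the pixel indices conjugates $V_{\mathcal J}V_{\mathcal J}^{\mathrm H}$ to a real matrix by a diagonal unitary. After multiplying each $u_p$ by a suitable unimodular number, the identity $\Pi^2=\Pi$ therefore turns (8) into

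$$\mathbb E\sum_{p,q}|\Pi_{pq}|^2\|u_p-u_q\|^2=o(n).\tag{10}$$

Fix $t>0$ and suppose that $\Pi_{pp}\ge t$ and $\|u_p\|\ge t$. The set $\mathcal S=\{q:\|u_q-u_p\|\le t/2\}$ has at most $4\|U\|^2/t^2$ elements.

The rows $e(q)$ at a bounded number of separated points are uniformly linearly independent. Indeed, every limit of their Gram matrices is block diagonal, and each block is the Gram matrix of distinct exponentials in $L^2([0,1]^2)$. Thus

$$\Big\|\sum_{q\in\mathcal S}\Pi_{pq}e(q)\Big\|\ge c(t),\qquad\text{while}\qquad\Big\|\sum_{q\in\mathcal J}\Pi_{pq}e(q)\Big\|\le s_N .$$

By (2), $\sum_{q\notin\mathcal S}|\Pi_{pq}|^2\ge c'(t)$. Each such $p$ contributes a fixed positive amount to (10), so their expected number is $o(n)$. This proves (9).

Together, (7) and (9) give $\langle U\rangle=0$. Hence $\operatorname{rk}Y^{(1)}_{\mathcal J}=\operatorname{rk}Y^{(0)}_{\mathcal J}$.

*Step 3: higher derivatives.* Suppose that $X=Y^{(k)}_{\mathcal J}$, $k\ge1$, has the same rank as $Y^{(0)}_{\mathcal J}$. By (5), we may use $P$ as its right null projection.

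By (4), up to an error with $\langle\cdot\rangle=0$, the matrix $\dot X^-P$ is supported on the rows of order $k$. Call that block $E$. By (6) and block triangularity,

$$\operatorname{rk}X=\operatorname{rk}\,[X,\ \dot X^-P]\ge\operatorname{rk}Y^{(k-1)}_{\mathcal J}+\operatorname{rk}E .$$

So $\operatorname{rk}E=0$, and the fourth moment bound gives $\langle E\rangle=0$. Averaging over $\xi$ in (4) yields $\mathbb E\sum_p\|\lambda_{k+1}(p)P\|^2=o(n)$. By induction, $\operatorname{rk}Y^{(K)}_{\mathcal J}=\operatorname{rk}Y^{(0)}_{\mathcal J}$ for all $K$.

*Step 4: counting.* Let $j=\lim\mathbb E|\mathcal J|/n$, and apply Lemma 1(3) with $\eta\to0$.

In case (a) we get $j-\chi\ge j/\theta_{\mathcal Z}$. As $\theta_{\mathcal Z}<1$, this forces $j=\chi=0$.

In case (b), some pattern $l$ contributes at least $j/L$ to $j$. On the variables other than $g_l$, the matrix $\mathsf C$ is a direct sum of identically distributed, almost surely invertible blocks, so it has normalized rank $L-1$. Block triangularity gives

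$$j+L-1-\chi\ge L-1+\frac{j}{L\theta}.$$

Since $j\le L\theta$ and $L\theta>1$, we obtain $\chi\le L\theta-1$. ∎

### 3.3. Almost Null Vectors

Put $\varepsilon=\exp(-C_*(\log\log N)^2)$, with $C_*>0$ fixed. Call $g=(\mu_lh)_l$ *almost null* if

$$\|g\|=\sqrt n,\qquad\|Rg\|\le\varepsilon\sqrt n .$$

In this section $\delta$ is always a fixed positive power of $\varepsilon$, so powers of $\log N$ are $\delta^{-o(1)}$.

We use the following estimate twice. Let $T$ be a real-linear map of $\xi$ whose linear or antilinear part has at least $cn$ singular values $\gtrsim\sqrt\delta$. These parts are $\frac12(T\xi\mp iT(i\xi))$, so $T$ has at least $cn$ real singular values of that size. Bounding the Gaussian density gives

$$\Pr\big(\|T\xi\|\lesssim\delta\sqrt n\big)\le\delta^{cn/3}.\tag{11}$$

This survives a union bound over $e^{O(n)}$ choices and over a $\delta\sqrt n$-net of a ball of radius $O(\sqrt n)$ in complex dimension at most $cn/10$.

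Put $\varepsilon_0=\sqrt\varepsilon$ and $\varepsilon_{k+1}=\varepsilon_k^{1/4}$.

**Lemma 3.** *Fix $K\ge1$ and $\eta>0$. W.h.p., every almost null $g$ satisfies $\max_{j\le K}|\lambda_j(p)g_1|\le\varepsilon_K$ at all but $2\eta n$ points $p\in\mathcal I$.*

**Proof.** At most $\varepsilon n$ points have $|\lambda_0(p)g_1|>\varepsilon_0$. Put $\gamma=\eta/K$. It suffices to exclude, for each $k<K$, an almost null $g$ for which $\gamma n$ points of $\mathcal I$ satisfy

$$|\lambda_k(p)g_1|\le\delta^2,\qquad|\lambda_{k+1}(p)g_1|>\sqrt\delta,\qquad\text{where }\delta=\sqrt{\varepsilon_k}.$$

We bound the probability of this event for the masks $\mu^\delta$. Condition on $\mu$ satisfying Proposition 1, with $\mathcal Z=\mathcal A_1\cup\mathcal I$ and $\nu\ll\gamma$. Let $H$ be the span of the right singular vectors of $Y$ with singular value at most $s$, so that $\dim H\le\nu n$.

Suppose the event occurs. By Lemma 1(2), outside an event of probability $o(1)$, at least $\gamma n/2$ of the exceptional points are continuations of a set $\mathcal I'\subset\mathcal I(\mu)$. Let $E$ have the rows $\lambda_k(p)$, $p\in\mathcal I'$, acting on $g_1$. By (3),

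$$\|(Y+\delta\dot Y)g\|+\|(E+\delta\dot E)g\|\lesssim\delta^2\sqrt n.\tag{12}$$

In particular $\|Yg\|\lesssim\delta\sqrt n$. So $\|g-u\|\lesssim\delta\sqrt n$ for some $u$ in a fixed net of a ball in $H$. By (2) and (3), $|\lambda_{k+1}(p)u_1|\ge\sqrt\delta/2$ at all but $o(n)$ points of $\mathcal I'$.

Let $Y^\dagger$ invert $Y$ on the singular values above $s$, and let $Q$ project onto $(EH)^\perp$. Then $Q(E-EY^\dagger Y)=0$. Hence (12) gives

$$\|T\xi\|\lesssim\delta\sqrt n,\qquad T\xi:=Q(\dot E-EY^\dagger\dot Y)u .$$

The map $T$ is determined by $\mu$, $\mathcal I'$ and $u$.

Take $\xi_l=0$ for $l\ge2$. By Proposition 1(a), every $v$ in a subspace of $\mathbb C^{\mathcal I'}$ of codimension at most $\nu n$ equals $(\varphi(p))_{p\in\mathcal I'}$ for some $\xi_1$ with $\varphi=0$ on $\mathcal A_1$ and $\|\xi_1\|\le\kappa\|v\|/s$. For this $\xi$, (4) gives

$$T^-\xi=Q\big(\alpha_p\bar v_p\,\lambda_{k+1}(p)u_1\big)_{p\in\mathcal I'} .$$

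So $T^-$ has at least $(\gamma/2-2\nu-o(1))n$ singular values above $c\sqrt\delta$.

Apply (11), with a union bound over $u$ and $\mathcal I'$. The event has probability at most $\nu+o(1)$, and $\nu$ is arbitrarily small. ∎

**Lemma 4.** *For each $\beta\in(0,1/2)$ there is $a>0$, independent of $C_*$, such that the following holds w.h.p. For every almost null $g=(\mu_lh)_l$ we can write*

$$h=c_0x+h'+h'',\qquad c_0\in\mathbb C,\quad|\operatorname{supp}h'|\le\beta n,\quad\|h''\|\lesssim\varepsilon^a\sqrt n .$$

**Proof.** Take $\eta\ll\beta$, take $K$ from Lemma 1(3) for the class $\mathcal I$, and put $\delta=\sqrt{\varepsilon_K}$. By Lemmas 1(3) and 3, $g_1$ lies within $C\delta^2\sqrt n$ of one of $e^{O(n)}$ subspaces of dimension $O(\eta)n$. This list depends only on $\mu_1$.

W.h.p. the set $\mathcal B=\{k:|\mu_{1,k}|^2<\eta\}$ has at most $2\eta n$ elements. Define $v=h$ off $\mathcal B$ and $v=g_2$ on $\mathcal B$. Then $\|v\|\le C\sqrt n$. Also, $v$ lies within $C\delta^2\sqrt n$ of a subspace $H$ from another such list.

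Now perturb only the second mask, and consider an almost null vector for the perturbed masks. Let $X=V_{\mathcal A_2}\operatorname{diag}(\mu')$, where $\mu'=\mu_2$ off $\mathcal B$ and $\mu'=1$ on $\mathcal B$. As in (12), $\|(X+\delta\dot X)v\|\lesssim\delta^2\sqrt n$.

Let $u\in H$ be a net point with $\|u-v\|\le C\delta\sqrt n$, and let $Q$ project onto $(XH)^\perp$. Then

$$\|Q\dot Xu\|\lesssim\delta\sqrt n.\tag{13}$$

By the formula for $\dot p$, the linear part of $\xi_2\mapsto\dot Xu$ has the entries

$$e(p)_k\,x_k\,(D_k-a_p),\qquad D_k=u_k/x_k,\qquad p\in\mathcal A_2,\ k\notin\mathcal B,\tag{14}$$

for some numbers $a_p$.

Let $t$ be the least radius of a closed disc containing all but $\beta n/2$ of the $D_k$. Suppose $t\ge\sqrt\delta$. Apply to all $D_k$ and $a_p$ the affine map that takes this disc to the unit disc, and set

$$\Delta_{pk}=\frac{D_k-a_p}{\sqrt{1+|D_k|^2}\sqrt{1+|a_p|^2}} .$$

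For each $p$, at least $\beta n/2$ of these numbers exceed an absolute constant in modulus. If $|a_p|\ge2$, use the $D_k$ in the unit disc. If $|a_p|<2$, use the $D_k$ at distance more than $1/2$ from $a_p$; there are enough of them because the disc is minimal.

The matrix $(e(p)_k\Delta_{pk})$ therefore has squared Frobenius norm at least $c\beta n$, and its norm is at most $2\|V_{\mathcal A_2}\|$. So it has $c_1\beta n$ singular values bounded below, with $c_1$ independent of $\eta$. Undoing the diagonal scalings, (14) has $c_1\beta n$ singular values above $c\sqrt\delta$. The projection $Q$ removes only $O(\eta)n$ of them.

For small $\eta$, (11) now excludes (13) for all such $H$ and $u$. Thus $t<\sqrt\delta$ w.h.p. Let $c_0$ be the center of the disc. Let $h'$ be the restriction of $h-c_0x$ to $\mathcal B$ and to the pixels whose $D_k$ lie outside the disc. The remainder has norm $O(\sqrt{\delta n})$. ∎

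Sparse vectors are handled by the next lemma, proved in Appendix B.

**Lemma 5.** *There are $\beta,C_0>0$ such that, w.h.p., every $h$ with at most $\beta n$ nonzero entries satisfies*

$$\|R(\mu_lh)_l\|\ge\exp\big(-C_0(\log\log N)^2\big)\,\|(\mu_lh)_l\| .$$

### 3.4. Main Result

**Theorem 1.** *Let Assumption 1 hold, let $L\ge2$ be fixed, and let the masks be independent standard complex Gaussian vectors.*

*(i) If $L\rho>1$, there is $C=C(L,\kappa,w)$ such that, w.h.p., all $h\in\mathbb C^n$ satisfy*

$$e^{-C(\log\log N)^2}\min_{c\in\mathbb C}\|W(h-cx)\|\ \le\ \|R(\mu_lh)_l\|\ \le\ C\min_{c\in\mathbb C}\|W(h-cx)\|.\tag{15}$$

*(ii) If $L\rho<1$, then w.h.p. the vectors $h$ for which each $\widehat{\mu_lh}$ vanishes at all zeros of $f_l$ form a space of dimension at least $(1-L\rho-o(1))n$.*

**Proof.** Part (ii) follows from the zero count in Lemma 1.

For (i), note that $\|(\mu_lh)_l\|=\|Wh\|$ and that $R$ annihilates $g^0=(\mu_lx)_l$. The upper bound then follows from (2).

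Suppose that some almost null $g$ is orthogonal to $g^0$. Apply Lemma 4 with the $\beta$ of Lemma 5, and put $g'=(\mu_lh')_l$. Since $\|g-c_0g^0\|\ge\sqrt n$, we have

$$\|g'\|\ge\sqrt n/2,\qquad\|Rg'\|\lesssim(\varepsilon+\varepsilon^a)\sqrt n .$$

For large $C_*$, this contradicts Lemma 5. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1(i), there is $C'$ with the following property. Let $r\ge\log^3N$. W.h.p., for every noise vector with $\max_i|\epsilon_i|\le1/r$, Algorithm 1 satisfies*

$$\operatorname{dist}(\tilde z,z_0)\le\frac{\exp\big(C'(\log\log N)^2\big)}{r}.\tag{16}$$

*The same bound holds with $\alpha=0$. For $r=\lceil\exp(2C'(\log\log N)^2)\rceil$, the method uses $n^{1+o(1)}$ samples, and a vector with at most twice the error bound (16) can be computed w.h.p. in $n^{1+o(1)}$ arithmetic operations.*

**Proof.** W.h.p., $\|f_l'\|\le\log N$ everywhere and $\|Wx\|^2=(L+o(1))n$.

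The grid point nearest to a zero has $b_i\le2r^{-1}\log N$. Any sample this small has $|f_l(p)|\le3r^{-1}\log N$, and the expected number of such samples is at most $9Ln\log^2N=o(T_1)$. So w.h.p. the dark set contains the grid point nearest to each isolated zero. By (2), moving the zeros to these points changes $R$ by $O(1/r)$.

There are at least $cn$ isolated zeros. The grid points within $r^{-1}\log^2N$ of them number more than $T_1$ and have $b_i\lesssim1/r$. Hence $H_1\lesssim r^{-2}$ and $n\,z_0^{\mathrm H}M_1z_0\lesssim r^{-2}$.

The mean of all $b_i^2$ tends to one, so $H_2\ge1/2$. Also $\|nM_2\|\le nr^2/T_2\le\log N$. Therefore $\|n\alpha M_2\|\lesssim r^{-2}$.

Comparing $\tilde z$ with $z_0$ gives $T_1\tilde z^{\mathrm H}M_1\tilde z\lesssim r^{-2}$. With $h=W^{-1}\tilde z$, it follows that $\|R(\mu_lh)_l\|\lesssim1/r$. Now (15) gives (16).

For the stated $r$, the same estimates on $z_0^\perp$ show that the two least eigenvalues of $nM$ differ by at least $n^{-o(1)}$, while $\|nM\|\le n^{o(1)}$. Shifted power iteration from a random vector thus needs $n^{o(1)}$ steps. Each step costs $O(m\log m)$ by the fast Fourier transform. ∎

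To return to the image, set $\tilde x_k=\tilde z_k/W_{kk}$ when $W_{kk}\ge1/\log N$, and $\tilde x_k=0$ otherwise. W.h.p. only $o(n)$ pixels are discarded. For the last choice of $r$, we get $\operatorname{dist}(\tilde x/\|\tilde x\|,\,x/\|x\|)\to0$ in probability.

## 4. Conclusions

For at least two Gaussian masks and images satisfying Assumption 1, any fixed proportional surplus of dark points gives an almost dimension-free stability bound. For a phase object, two patterns supply a surplus of about 4.7%, and the composite eigenvector is then a consistent estimator by itself.

We report no experiments, and the proof does not say how large $N$ must be. It also does not cover pure phase masks, because it perturbs amplitudes as well as phases. Whether the factor $\exp(C(\log\log N)^2)$ can be replaced by a constant remains open.

## Appendix A. Proof of Lemma 1

Each $f_l$ converges in law, locally uniformly on $\mathbb C^2$, to a Gaussian entire function $F$. This field is stationary on $\mathbb R^2$ with spectral density $w$, so it is ergodic. Since $\kappa^{-2}\le w\le\kappa^2$, its Cameron–Martin space is the Paley–Wiener space $PW$ of the unit square, with an equivalent norm.

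We use the Kac–Rice formula and Bulinskaya's lemma [17]. The real zeros of $F$ are almost surely nondegenerate, and their intensity is (1). The expected number of zeros of $f_l$ is $(\rho+o(1))n$. A property that holds almost surely given $F(0)=0$ holds almost surely at every real zero.

**Lemma A1.** *Almost surely, the following holds at every real zero $p$ of $F$. If $g\in PW$ vanishes on the complex curve $F=0$ near $p$, and $\partial_2g(p)=0$, then $g=0$.*

**Proof.** Condition on $F(0)=0$ and write the curve as $z_2=\psi(z_1)=\sum_{j\ge1}\psi_jz_1^j$. Almost surely $\psi_2\ne0$. Let $\mathcal K$ be the space of the functions $g$ in the statement.

The $j$th Taylor coefficient of $g(z,\psi(z))$ is $\psi_j\partial_2g(0)+\ell_j(g)$, where the functional $\ell_j$ depends only on $\psi_1,\dots,\psi_{j-1}$. In particular $\psi_j=-\ell_j(F)/\partial_2F(0)$. So

$$\partial_2F(0),\quad\ell_1(F),\quad\ell_2(F),\quad\dots$$

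is a sequence of linear observations, each chosen using the earlier ones. Within $\{g(0)=0\}$, their common kernel is $\mathcal K$.

After finitely many observations, $F$ is conditionally Gaussian, with the current kernel as its Cameron–Martin space. By martingale convergence, after all of them it is conditionally Gaussian with Cameron–Martin space $\mathcal K$.

By Bulinskaya's lemma, almost surely there is no point of $\mathbb C^2$ with $F=\nabla F=0$. For $g\in\mathcal K$, the Cameron–Martin theorem and Fubini's theorem give the same property for $F+tg$, for almost every $t\in\mathbb C$.

Along the curve, $\nabla g=a(z)\nabla F$ with $a$ holomorphic and $a(0)=0$. If $a$ were nonconstant, the values $t=-1/a(z)$ would fill an open set of exceptions. Thus $\nabla g=0$ along the curve. This holds for a countable dense subset of $\mathcal K$, and hence for all of $\mathcal K$.

Suppose $0\ne g\in\mathcal K$ vanishes to order exactly $j\ge2$ along the curve. Then $g_*=\partial_2^{j-2}g=(z_2-\psi(z_1))^2u$, where $u$ does not vanish identically on the curve. The function $(\partial_1+\psi'(0)\partial_2)g_*$ lies in $PW$ and vanishes on the curve. Its $\partial_2$-derivative there is $2(\psi'(0)-\psi'(z_1))u$. This is zero at the origin but not identically zero, which contradicts the previous paragraph. ∎

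**Proof of Lemma 1.** Exclude the countably many $d$ for which zeros on the boundary of the regularity conditions have positive intensity. Let $\theta_{\mathcal Z}$ be the intensity of the class for $F$. It is proportional to the arc length because $e^{i\phi}F$ has the law of $F$.

Tile $\mathbb T$ by squares of integer side $\ell$, leaving an area $o(n)$. Call a square *good* if both of the following hold:

- It contains between $(\theta_{\mathcal Z}-\eta)\ell^2$ and $(\theta_{\mathcal Z}+\eta)\ell^2$ points of $\mathcal Z$.
- For each such point $p$ and each integer point $q$ of the square, $e(q)$ is at distance less than $\eta$ from a combination of $\lambda_0(p),\dots,\lambda_K(p),\partial_2e(p)$ with coefficients less than $K$ in modulus.

For $F$, the corresponding event has probability above $1-\eta/2$ if $\ell$ and then $K$ are large. This follows from the ergodic theorem and from Lemma A1, which says that these functionals span a dense subspace of the dual of $PW$. Almost surely the event persists under small perturbations. The inner products of the rows $e(p)$ and their derivatives converge to those in $PW$.

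By (2), the covariance function of $f_l$ tends to zero locally uniformly, in probability, around a uniformly random shift. So the fields on two independently chosen squares converge to independent copies of $F$. Chebyshev's inequality, applied to a continuous minorant of the indicator of goodness, shows that w.h.p. at most a fraction $\eta$ of the squares are bad.

Regular zeros are separated, so bad squares contain $O(\eta)n$ of them. This proves (1) of the lemma. Letting $d\to0$ gives at least $(\rho-o(1))n$ zeros w.h.p. Together with the expected count, this gives the matching upper bound.

A zero can enter or leave a class only if it is near the boundary of the defining conditions, or if $\delta$ times the local size of $f$ and $\varphi$ is not small. By local convergence, these zeros have vanishing density. This proves (2) of the lemma.

For (3), the set $\mathcal J$ meets at least $(|\mathcal J|-O(\eta)n)/((\theta_{\mathcal Z}+\eta)\ell^2)$ good squares. Choose one of its points in each. The rows $e(q)$ at the integer points of these squares are orthonormal. Their matrix is the sum of three terms:

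- a matrix of bounded norm times the matrix of the $\lambda_j(p)$;
- a matrix of rank at most the number of squares;
- a matrix whose rows have norm at most $\eta$.

So the matrix of the $\lambda_j(p)$ has at least $(1-4\eta^2)\ell^2-1$ singular values per square above a constant. Take $\ell$ large and rename $\eta$. ∎

## Appendix B. Proof of Lemma 5

### B.1. A Smoothed Count of Zeros

For one field $f$, let $f^{**}(p)$ be the supremum of $\|f''\|$ on the real unit disc about $p$. Define

$$\varrho(p)=\tau^{-2}\big(1-|f(p)|/\tau\big)_+\big(1-8\|f'(p)-I\|\big)_+\big(1-f^{**}(p)/K_0\big)_+ .$$

The Gaussian vector $(f,\nabla f)(p)$ is uniformly nondegenerate. So for a large constant $K_0$, the mean $\bar\varrho=\mathbb E\varrho(p)$ lies in $[c,C]$ for all small $\tau$.

If $\varrho(p)>0$, then $\|f'-I\|\le1/2$ on the disc of radius $1/(4K_0)$ about $p$. By the contraction principle, that disc contains exactly one zero $\zeta(p)$, and $|\zeta(p)-p|\le2\tau$. This zero is isolated if $d_0\le1/(8K_0)$. Each zero receives $\varrho$-mass at most $4\pi$.

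By (2), the map $\mu_l\mapsto\int\varrho\phi$ is Lipschitz with constant $C\tau^{-3}\|\phi\|_{L^2}$. Gaussian concentration gives

$$\Pr\Big(\Big|\int(\varrho-\bar\varrho)\phi\Big|\ge t\|\phi\|_{L^2}\Big)\le4e^{-c\tau^6t^2}.\tag{A1}$$

Below, $V$ is the matrix with rows $e(p)$ at the isolated zeros of $f$.

### B.2. Compressible Vectors

**Lemma A2.** *W.h.p., $\|Vg\|^2\ge cn/\log N$ whenever $\|g\|=\sqrt n$ and $\|g\|_1\le n/\log^5N$.*

**Proof.** Take $\tau=1/\log N$ and $s=n/\log^{10}N$. The function $\hat g$ has mean square one and $|\hat g|\le\sqrt s$. So for some dyadic $\lambda\in[1/2,\sqrt s]$, the set $\{|\hat g|\ge\lambda\}$ has area at least $cn/(\lambda^2\log N)$.

Remove the points within unit distance of a point where the gradient exceeds $\lambda/(16\tau)$. By (2), they have area $O(\tau^2n/\lambda^2)$, which is negligible in comparison. On the disc of radius $2\tau$ about each remaining point, $|\hat g|\ge7\lambda/8$.

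Sample $O(s\log N/\lambda^2)$ terms of $\hat g$, separating real and imaginary coefficients. Hoeffding's inequality on a polynomially fine grid gives a function $G$ with $\|G-\hat g\|_\infty\le\lambda/4$. It belongs to a fixed family of size $\exp(O(s\log^2N/\lambda^2))$.

Let $\Omega$ be the set of $p$ such that $|G|\ge\lambda/2$ on the disc of radius $2\tau$ about $p$. It depends only on $(G,\lambda)$ and has area at least $cn/(\lambda^2\log N)$. By (A1), $\int_\Omega\varrho\ge\bar\varrho|\Omega|/2$ except with probability $4\exp(-cn/(\lambda^2\log^7N))$. This allows a union bound over $G$ and $\lambda$.

So $|\hat g|\ge\lambda/4$ at no fewer than $cn/(\lambda^2\log N)$ isolated zeros. ∎

### B.3. A Small Set of Zeros for Each Support

Let $\omega=N^{-3}$, and round each isolated zero to the grid of mesh $\omega$. Write $V_{\mathcal Q,\mathcal S}$ for the columns of $V_{\mathcal Q}$ in a pixel set $\mathcal S$.

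**Lemma A3.** *For each small $\eta>0$ there is $\beta>0$ such that the following holds w.h.p. For every $\mathcal S$ of size $s\in[n/\log^{11}N,\beta n]$, there is a set $\mathcal Q$ of at most $2s/\eta$ rounded zeros such that:*

*(a) $V_{\mathcal Q,\mathcal S}$ has at least $(1-C\eta)s$ singular values above $c\sqrt{s/n}$;*

*(b) $\det(V_{\mathcal Q,\mathcal S^c}V_{\mathcal Q,\mathcal S^c}^{\mathrm H})\ge16^{-s/\eta}$.*

*The constants $c,C$ do not depend on $\eta$.*

**Proof.** Fix a small constant $\tau$. W.h.p. $\int\varrho\ge cn$. Draw $p$ with density proportional to $\varrho$, and let $q$ be the rounding of $\zeta(p)$. Put

$$\Gamma_0=n\,\mathbb E_p\,e(p)^{\mathrm H}e(p),\qquad\Gamma=n\,\mathbb E_p\,e(q)^{\mathrm H}e(q).$$

Both matrices have unit diagonal. By (2), $\|\Gamma\|\le C$ and $\|\Gamma-\Gamma_0\|\le C\tau\le1/4$.

The off-diagonal entries of $\Gamma_0$ are normalized Fourier coefficients of $\varrho$. Apply (A1) to a net of unit coefficient vectors on each set of $\beta n$ nonzero frequencies in $(-N,N)^2$. There are $\exp(O(\beta\log(1/\beta))n)$ such vectors. For small $\beta$, w.h.p. the squared moduli of any $\beta n$ of these coefficients sum to at most $\eta$. Hence $\|(\Gamma_0-I)_{\mathcal S,\mathcal S}\|_F^2\le\eta s$ for every $\mathcal S$.

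Let $\mathcal Q$ be a list of $t=\lceil s/\eta\rceil$ independent copies of $q$. Then

$$\mathbb E\Big\|\frac ntV_{\mathcal Q,\mathcal S}^{\mathrm H}V_{\mathcal Q,\mathcal S}-\Gamma_{\mathcal S,\mathcal S}\Big\|_F^2\le\eta s,\qquad\mathbb E\|V_{\mathcal Q}V_{\mathcal Q}^{\mathrm H}-I\|_F^2\le\frac{Ct^2}n .$$

Choose a list that meets both bounds up to a factor of 3. The first bound gives (a).

Since $\|V_{\mathcal Q,\mathcal S}\|_F^2=ts/n$, the second bound shows that all but $Ct^2/n$ eigenvalues of $V_{\mathcal Q,\mathcal S^c}V_{\mathcal Q,\mathcal S^c}^{\mathrm H}$ exceed $1/2$. For small $\beta$, we have $Ct^2/n\le\eta s$. By the Cauchy–Binet formula, we can delete at most $\eta s$ rows and obtain a determinant of at least $4^{-t}$. The remaining points are distinct, and (a) persists. ∎

### B.4. Completion of the Proof

It suffices to treat a pair of patterns, say the first two. Put $g_l=\mu_lh$ and $y_k=\max(|g_{1,k}|,|g_{2,k}|)$, and normalize so that $\|y\|=\sqrt n$. Suppose that $h$ is $\beta n$-sparse and that

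$$\|V_lg_l\|\le\exp\big(-C_0(\log\log N)^2\big)\sqrt n,\qquad l=1,2 .$$

*Choice of a level.* Put $\Lambda=(\log N)^{C_1}$ with $C_1\ge12$. Define $t_j=\Lambda^{-j}/\log^6N$ and $s_j=\#\{k:y_k\ge t_j\}$. Below, the exponents hidden in $\lesssim$ do not depend on $C_1$.

By Lemma A2, $\|y\|_1\ge cn/\log^5N$. The Cauchy–Schwarz inequality then gives $s_0\ge cn/\log^{10}N$, while Markov's inequality gives $s_{-1}\le s_0/2$.

Let $j\ge0$ be the first index with $s_{j+1}\le2s_j$. Then $j=O(\log\log N)$ and $s_{j-1}\le s_j/2$. Put

$$\mathcal S=\{k:y_k\ge t_{j+1}\},\qquad\mathcal S'=\{k:t_j\le y_k<t_{j-1}\},\qquad s=|\mathcal S| .$$

Thus $|\mathcal S'|\ge s/4$. Divide $h$ by $t_j$, so that $1\le y_k<\Lambda$ on $\mathcal S'$ and $y_k<1/\Lambda$ off $\mathcal S$. If $C_0$ is large in terms of $C_1$, we still have $\|V_lg_l\|\le\sqrt n/\Lambda$.

*Reduction to a net.* Take $\mathcal Q_l$ from Lemma A3. By (2), $\|V_{\mathcal Q_l,\mathcal S}\,g_l|_{\mathcal S}\|\le C\sqrt n/\Lambda$. By Lemma A3(a), $g_l|_{\mathcal S}$ is at distance $\lesssim\sqrt s/\Lambda$ from a subspace of dimension at most $C\eta s$. This subspace is determined by $(\mathcal S,\mathcal Q_l)$.

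Restrict to $\mathcal S'$. There is then a pair $(u_1,u_2)$, in a net of size $\Lambda^{C\eta s}$ determined by these sets, such that $\|u_l-g_l|_{\mathcal S'}\|\lesssim\sqrt s/\Lambda$. For large $C_1$, there is a set $\mathcal S''\subset\mathcal S'$ of size at least $s/8$ on which

$$\max_l|u_{l,k}|\ge\tfrac12,\qquad|\mu_{2,k}u_{1,k}-\mu_{1,k}u_{2,k}|\lesssim1/\Lambda.\tag{A2}$$

Also, $|f_l|\le\omega\log N$ on $\mathcal Q_l$.

*Union bound.* Fix the three pixel sets, the sets of grid points $\mathcal Q_l$, and the pair $(u_1,u_2)$. The probability of (A2) is at most $(\log N)^{O(s)}\Lambda^{-s/4}$.

Now condition on the masks on $\mathcal S$. By Lemma A3(b), the inequalities on $\mathcal Q_l$ hold with probability at most $(\log N)^{O(s/\eta)}\omega^{2|\mathcal Q_l|}$, independently for $l=1,2$.

There are at most $(en/(t\omega^2))^t$ sets of $t$ grid points, so the powers of $\omega$ cancel. Since $s\ge n/\log^{11}N$, the pixel sets contribute a factor $(\log N)^{O(s)}$. The total probability for a given $s$ is therefore at most

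$$(\log N)^{O(s/\eta)}\,\Lambda^{(C\eta-1/4)s}.$$

Choose $\eta$ with $C\eta<1/8$, then $\beta$, then $C_1$, and finally $C_0$. The sum over $s$ tends to zero. ∎

## References

1. Chen, P.; Fannjiang, A.; Liu, G.-R. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.* **2018**, *24*, 719–758.
2. Chen, P.; Fannjiang, A.; Liu, G.-R. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 854–868.
3. Luo, Q.; Lin, S.; Wang, H. A composite initialization method for phase retrieval. *Symmetry* **2021**, *13*, 2006.
4. Lu, Y.M.; Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **2020**, *9*, 507–541.
5. Mondelli, M.; Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **2019**, *19*, 703–773.
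6. Luo, W.; Alghamdi, W.; Lu, Y.M. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.* **2019**, *67*, 2347–2356.
7. Huang, G.; Li, S. PhaseLift for coded diffraction patterns: Optimal sampling rate. *arXiv* **2026**, arXiv:2608.02450.
8. Cai, J.-F.; Jin, Z.; Wu, T.; Xia, R. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. *arXiv* **2026**, arXiv:2609.30825.
9. Fannjiang, A. Absolute uniqueness of phase retrieval with random illumination. *Inverse Probl.* **2012**, *28*, 075008.
10. Izraelevitz, D.; Lim, J.S. A new direct algorithm for image reconstruction from Fourier transform magnitude. *IEEE Trans. Acoust. Speech Signal Process.* **1987**, *35*, 511–519.
11. Wackerman, C.C.; Yagle, A.E. Phase retrieval and estimation with use of real-plane zeros. *J. Opt. Soc. Am. A* **1994**, *11*, 2016–2026.
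12. Chen, P.-T.; Fiddy, M.A.; Liao, C.-W.; Pommet, D.A. Blind deconvolution and phase retrieval from point zeros. *J. Opt. Soc. Am. A* **1996**, *13*, 1524–1531.
13. Berry, M.V.; Dennis, M.R. Phase singularities in isotropic random waves. *Proc. R. Soc. Lond. A* **2000**, *456*, 2059–2079.
14. Arbarello, E.; Cornalba, M.; Griffiths, P.A.; Harris, J. *Geometry of Algebraic Curves*; Springer: New York, NY, USA, 1985; Volume I.
15. Rudelson, M.; Vershynin, R. Smallest singular value of a random rectangular matrix. *Commun. Pure Appl. Math.* **2009**, *62*, 1707–1739.
16. Rudelson, M.; Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Commun. Pure Appl. Math.* **2008**, *61*, 1025–1045.
17. Azaïs, J.-M.; Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*; Wiley: Hoboken, NJ, USA, 2009.
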